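# Negation Is Not All That Separates SDD from Structured d-DNNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured d-DNNF is more succinct than SDD, and the known reason is that only SDD is closed under negation [Vinall-Smeeth, 2024]. Is this the only reason? That is, if $f$ and $\neg f$ both have small structured d-DNNFs, must $f$ have a small SDD? When the two circuits share a v-tree, the answer is yes [Bollig and Farenholtz, 2021]. We show that in general it is no: both circuits can have size polynomial in the number $n$ of variables while every SDD has size $2^{n^{\Omega(1)}}$. We also determine which pairs of v-trees guarantee an SDD of quasi-polynomial size. They are exactly the pairs that, glued together at their leaves, form a graph of polylogarithmic treewidth. Our simulation needs none of the auxiliary variables used in the earlier one. Finally, we show that it has no analogue for PSDD, even for distributions with full support.

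## 1 Introduction

A language for knowledge compilation is judged by how small its representations are and by what can be done with them efficiently [Darwiche and Marquis, 2002]. Supporting an extra operation usually costs something in size. Part of this cost is unavoidable: a language that is closed under an operation cannot succinctly represent a function on which that operation is expensive. Once two languages have been separated in this way, one would like to know whether the more tractable language has lost anything else.

We study this question for structured d-DNNF [Pipatsrisawat and Darwiche, 2008] and its subset, the Sentential Decision Diagram (SDD) [Darwiche, 2011]. Both split their variables according to a binary tree, called a v-tree. Vinall-Smeeth [2024] separated them by finding functions with structured d-DNNFs of size $s$ whose negations need structured circuits of size $s^{\tilde\Omega(\log s)}$. SDDs are easy to negate, so these functions have no small SDD. Arenas et al. [2026] improved the bound to $s^{\Omega(\log s)}$, even against unstructured DNNF, and proved an exponential bound for negating unstructured d-DNNF.

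In the other direction, Bollig and Farenholtz [2021], extending Bollig and Buttkus [2019], showed that small d-DNNFs for $f$ and $\neg f$ respecting *the same* v-tree yield a small SDD, over a v-tree enlarged by auxiliary variables.

Together these results suggest that SDD captures exactly the functions $f$ for which both $f$ and $\neg f$ have small structured d-DNNFs. Does it? We have not found this question in the literature. The lower bounds above do not address it, because their negations are hard for every v-tree. We show that the answer is no.

**Theorem 1.** *For every sufficiently large $n$ there is a Boolean function $f$ on at most $n$ variables such that $f$ and $\neg f$ both admit structured d-DNNFs of size $n^{O(1)}$, while every SDD equivalent to $f$ has size $2^{n^{\Omega(1)}}$.*

So there is a second obstacle to having a small SDD: a function and its negation may need different v-trees. How different must they be? The *display graph* of two v-trees over the same variables is obtained by identifying leaves that carry the same variable. Its treewidth is used in phylogenetics to measure how much two trees disagree [Kelk et al., 2018]. It is also the right measure here.

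**Theorem 2.** *There are constants $c_0,\delta>0$ such that the following holds. Let $T_1,T_2$ be v-trees over a set $X$ of $n\ge2$ variables, and let $\kappa$ be the treewidth of their display graph.*

*(a) If $f$ and $\neg f$ admit d-DNNFs of size $s$ respecting $T_1$ and $T_2$ respectively, then $f$ admits an SDD of size $(s+2)^{O(\kappa)}n^{O(1)}$ respecting a v-tree over $X$.*

*(b) If $\kappa\ge c_0\log n$, then there is an $f$ such that $f$ and $\neg f$ admit d-DNNFs of size $n^{O(1)}$ respecting $T_1$ and $T_2$ respectively, while every SDD equivalent to $f$ has size at least $2^{(\kappa/\log n)^\delta}$.*

Thus, for a family of pairs of v-trees, polynomial-size circuits for $f$ and $\neg f$ guarantee a quasi-polynomial SDD if and only if $\kappa=(\log n)^{O(1)}$. If $T_1=T_2$, the display graph is series-parallel and $\kappa=2$. Part (a) then gives the theorem of Bollig and Farenholtz without auxiliary variables. Our SDD lower bounds hold even when such variables are allowed.

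The question also makes sense for arithmetic circuits (AC). Vinall-Smeeth separates PSDD from deterministic structured monotone AC by using a support that is hard to negate. We give an exponential separation in which the support is the whole cube.

The main work is to construct a function that is easy for *every* v-tree, but whose negation is easy only for v-trees close to a prescribed variable order. Counting rectangles across one partition cannot give the bound we need. Indeed, if the models of a function split into $s$ disjoint rectangles, then its non-models are covered by $s^{O(\log s)}$ rectangles [Yannakakis, 1991]. We use in addition that both sides of each rectangle are computed by small circuits, and we analyse those circuits at many partitions at once.

Section 2 gives definitions, and Section 3 relates v-trees to variable orders. Section 4 proves the lower bounds, Section 5 proves the upper bound, and Section 6 treats ACs.

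## 2 Structured d-DNNF, SDD and OBDD

Logarithms are to base two, and all hidden constants are absolute.

**Circuits.** We use circuits with binary $\wedge$- and $\vee$-gates whose inputs are literals and constants. Size is the number of gates, including inputs. We write $\mathrm{var}(g)$ for the variables below a gate $g$, and $g_\ell,g_r$ for its children. A circuit is a *DNNF* if the children of each $\wedge$-gate share no variable. It is a *d-DNNF* if, in addition, the children of each $\vee$-gate are never both true.

**V-trees.** A *v-tree* $T$ over $X$ is a full rooted binary tree whose leaves are the elements of $X$. We use the notation $\mathrm{var}(t),t_\ell,t_r$ for its nodes too. A DNNF *respects* $T$ if for each $\wedge$-gate $g$ some node $t$ has $\mathrm{var}(g_\ell)\subseteq\mathrm{var}(t_\ell)$ and $\mathrm{var}(g_r)\subseteq\mathrm{var}(t_r)$. It is *structured* if it respects some v-tree.

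Fixing variables and propagating constants preserves determinism and does not increase size. The resulting circuit respects the *pruned* v-tree, obtained by deleting the fixed variables and suppressing nodes with one child.

**SDDs.** An SDD respecting $T$ is a constant, a literal of a variable of $T$, or a circuit $\bigvee_i(p_i\wedge s_i)$ of the following form. For some node $t$, the *primes* $p_i$ are SDDs respecting the subtree at $t_\ell$, and the *subs* $s_i$ are SDDs respecting the subtree at $t_r$. The primes are satisfiable, mutually exclusive and exhaustive. We do not require compression.

An SDD respecting $T$ is a d-DNNF respecting $T$. Negating one such SDD, or disjoining two, gives an SDD respecting $T$ of polynomial size [Darwiche, 2011].

**OBDDs.** A *nondeterministic OBDD* (nOBDD) in the order $x_1,\dots,x_n$ has layers of states $Q_0,\dots,Q_n$. Edges from $Q_{i-1}$ to $Q_i$ are labelled by values of $x_i$. An assignment is accepted if it labels a path from $Q_0$ to $Q_n$. The *width* is $\max_i|Q_i|$, and fixing variables does not increase it.

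The diagram is *unambiguous* (a uOBDD) if no assignment labels two accepting paths. It is an *OBDD* if $|Q_0|=1$ and no state has two outgoing edges with the same label. Negating an OBDD increases its width by at most one. Placing uOBDDs in the same order for mutually exclusive functions side by side gives a uOBDD for their disjunction.

## 3 V-trees and Variable Orders

We first recall how to view a structured circuit as an automaton on its v-tree. Let $\mathcal C$ be a DNNF of size $s$ respecting $T$. For a node $t$, let $G_t$ consist of the constant 1 and the gates $g$ with $\mathrm{var}(g)\subseteq\mathrm{var}(t)$. Then $|G_t|\le s+1$.

**Lemma 1.** *For each internal node $t$ and each $g\in G_t$ there is a set $\Delta_t(g)\subseteq G_{t_\ell}\times G_{t_r}$ with*
$$g\equiv\bigvee_{(h,h')\in\Delta_t(g)}h\wedge h'.$$
*If $\mathcal C$ is deterministic, the disjuncts are mutually exclusive.*

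*Proof.* Use induction on $g$. If all its variables lie below one child of $t$, take the single pair $(g,1)$ or $(1,g)$. Suppose not. For an $\vee$-gate, take the union of the sets for its children. An $\wedge$-gate with a variable-free child is equivalent to 0 or to its other child. Any other $\wedge$-gate must split its variables at $t$, so we take $(g_\ell,g_r)$. ∎

A *run* on an assignment $\alpha$ gives each node $t$ a label $\rho(t)\in G_t$, subject to three conditions:

- the root is labelled by the output gate;
- $(\rho(t_\ell),\rho(t_r))\in\Delta_t(\rho(t))$ at each internal node;
- every leaf label is true under $\alpha$.

By Lemma 1, an assignment has a run exactly when it satisfies $\mathcal C$. If $\mathcal C$ is deterministic, that run is unique.

Let $\pi(T)$ be the depth-first order of the leaves that always visits the child with more leaves first, with ties broken arbitrarily. Call the child visited second *light*. Each set $\mathrm{var}(t)$ is an interval of $\pi(T)$, and each root-to-leaf path contains at most $\log n$ light nodes.

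The following simulations are known; see [Bollig and Buttkus, 2019; Kahdian et al., 2027] for the first and [Zhang et al., 2025] for the second. We prove them in the form we need.

**Lemma 2.** *Let $T$ be a v-tree over $n\ge2$ variables.*

*(a) A DNNF of size $s$ respecting $T$ has an equivalent nOBDD in the order $\pi(T)$ of width at most $(s+1)^{\log n}$.*

*(b) A uOBDD of width $W$ in the order $\pi(T)$ has an equivalent d-DNNF of size $O(nW^3)$ respecting $T$.*

*Proof.* (a) The nOBDD guesses a run. It stores the labels at the roots of the maximal subtrees already read. Until the last variable has been read, these roots are the siblings of the light nodes on the path to the next leaf, so there are at most $\log n$ of them. On reading a variable, it guesses and checks the labels of the nodes whose intervals end there.

(b) Delete all states that lie on no accepting path. For each node $t$ and states $\sigma,\sigma'$ at the two ends of its interval, make a gate saying that the assignment to $\mathrm{var}(t)$ leads from $\sigma$ to $\sigma'$. At a leaf this is a literal or a constant. Otherwise it is a disjunction, over the state between the children's intervals, of conjunctions of two earlier gates. The output is the disjunction of the gates for the root. Two true disjuncts anywhere would extend to two accepting paths for one assignment, so the circuit is deterministic. ∎

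For an order $\pi$ and a set $A$ of variables, let $\mathrm{alt}_\pi(A)$ be the number of consecutive pairs in $\pi$ with exactly one member in $A$. If a display graph has large treewidth, no v-tree is close to both of its orders.

**Lemma 3.** *Let $T_1,T_2,X,n,\kappa$ be as in Theorem 2. Every v-tree $T$ over $X$ has a node $t$ such that, for some $i\in\{1,2\}$,*
$$\mathrm{alt}_{\pi(T_i)}(\mathrm{var}(t))\ge\frac{\kappa}{8\log n}.$$

*Proof.* Let $k\ge1$ be the largest of these alternation numbers. For a node $y$ of $T_i$, let $\mathrm{last}(y)$ be the last variable of $\mathrm{var}(y)$ in $\pi(T_i)$. An edge to a light child has the same value of $\mathrm{last}$ at both ends. The edge from $y$ to its other child $y'$ spans the part of $\pi(T_i)$ from $\mathrm{last}(y')$ to $\mathrm{last}(y)$. It spans the gap just before a variable $x$ exactly when $x$ lies below the light child of $y$. So each gap is spanned by at most $\log n$ edges of $T_i$.

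Say that a node $t$ of $T$ *cuts* an edge $yy'$ of the display graph if exactly one of $\mathrm{last}(y),\mathrm{last}(y')$ lies in $\mathrm{var}(t)$. Such an edge spans an alternation. Hence $t$ cuts at most $2k\log n$ edges.

For each edge $yy'$, put $y$ and $y'$ into the bag of every node on the path in $T$ between $\mathrm{last}(y)$ and $\mathrm{last}(y')$. The bags containing $y$ form a union of paths starting at $\mathrm{last}(y)$, so this is a tree decomposition.

An edge contributing to the bag of an internal node is cut by one of that node's children. An edge contributing to the bag of a leaf $x$ is either cut by $x$, or leads to a light node on the path to $x$ in $T_1$ or $T_2$. Thus at most $4k\log n$ edges contribute to any bag, and $\kappa\le8k\log n$. ∎

## 4 Proof of Theorems 1 and 2(b)

### 4.1 Proof Outline

Both results follow from a theorem about a single order.

**Theorem 3.** *There are constants $\varepsilon,k_0>0$ such that, for every order $\pi$ of $n$ variables and every integer $k$ with $k_0\le k\le n$, some function $g$ of these variables has the following properties.*

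1. *In every order, $g$ has a uOBDD of width $n^{O(1)}$.*
2. *In the order $\pi$, $g$ has an OBDD of width $n^{O(1)}$.*
3. *If a v-tree $T$ over these variables has a node $t$ with $\mathrm{alt}_\pi(\mathrm{var}(t))\ge k$, then every DNNF for $\neg g$ respecting $T$ has size at least $2^{k^\varepsilon}$.*

So $g$ places no constraint on the v-tree, while $\neg g$ ties it to $\pi$. We combine two such functions with opposite signs.

### 4.2 From One Order to Two V-trees

*Proof of Theorem 2(b).* Fix $z\in X$ and put $k=\lfloor\kappa/(8\log n)\rfloor-2$. We have $k\ge k_0$ if $c_0$ is large enough, and $k\le n-1$ because $\kappa<3n$. Let $g_i$ be given by Theorem 3 for the order $\pi(T_i)$ with $z$ deleted. Define
$$f=(z\wedge\neg g_1)\vee(\neg z\wedge g_2),\qquad\text{so that}\qquad\neg f=(z\wedge g_1)\vee(\neg z\wedge\neg g_2).$$
By properties 1 and 2, $f$ has a uOBDD of polynomial width in the order $\pi(T_1)$, and $\neg f$ has one in the order $\pi(T_2)$. Lemma 2(b) gives the two d-DNNFs.

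Now take DNNFs for $f$ and $\neg f$ respecting a common v-tree $T$. We may assume that $T$ is over $X$, by fixing any extra variables and attaching any missing ones above the root. Let $t$ and $i$ be given by Lemma 3. Deleting $z$ loses at most two alternations, so at least $k$ remain.

If $i=1$, set $z=1$ in the circuit for $f$. If $i=2$, set $z=0$ in the circuit for $\neg f$. In both cases we obtain a DNNF for $\neg g_i$ to which property 3 applies. Hence one of the two circuits has size at least $2^{k^\varepsilon}$.

An SDD for $f$ and its negation form such a pair of circuits, so the SDD has size $2^{\Omega(k^\varepsilon)}$. Take $\delta=\varepsilon/2$ and $c_0$ sufficiently large. ∎

*Proof of Theorem 1.* Arrange $m^2$ variables in a square, where $m=\lfloor\sqrt n\rfloor$. Let $T_1$ and $T_2$ be v-trees of the shape $(\cdots((x_1,x_2),x_3)\cdots)$, listing the variables by rows and by columns respectively. Contracting each internal node into its right child turns the display graph into the union of the two listing paths. This union contains the $m\times m$ grid, so $\kappa\ge m$. Apply Theorem 2(b). ∎

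The rest of this section proves Theorem 3.

### 4.3 Idea of the Construction

Take a family of pairwise intersecting sets $S_v$. Read in the order $\pi$, the input will contain a sequence of *slots*. The bits before a slot select an index $v$. The slot *succeeds* if it has ones on $S_v$ and all later slots have zeros on $S_v$. Our function says that some slot succeeds.

Since the sets intersect, at most one slot succeeds. In any order, we can therefore guess the slot and its index and check them unambiguously. In the order $\pi$ no guess is needed, because each new candidate eliminates the previous one.

Now suppose that $A$ alternates often in $\pi$. We can then make each of many indices the sum of two random shares, one inside $A$ and one outside. Neither side knows which sets have been selected. To certify that no slot succeeds, one side must rule out a constant fraction of all the sets, and we show that a narrow nOBDD cannot do so. The use of a count as an index comes from the hidden weighted bit function of Bryant [1991].

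### 4.4 The Construction

#### Step 1: A Family of Sets

Let $r$ be a sufficiently large integer, and put
$$q=r^{20},\qquad w=r^{121},\qquad N=r^{42}.$$
Let $U$ be a set of size $N$, partitioned into parts $U_1,\dots,U_r$ of size $r^{41}$.

**Lemma 4.** *There are sets $S_v\subseteq U$, indexed by $v\in\mathbb Z_w$, such that:*

*(S1) $|S_v\cap S_{v'}\cap U_i|\ge2$ for all $i,v,v'$, including $v=v'$;*

*(S2) for $1\le j\le6$, any $j$ distinct elements of $U$ lie together in $S_v$ for at most $2w/q^j$ indices $v$.*

*Proof.* Put each element into each set independently with probability $1/q$. Each quantity to be bounded is binomial with mean at least $r$. By the Chernoff bound, it is within a factor of two of its mean except with probability $e^{-\Omega(r)}$. There are only $r^{O(1)}$ such quantities. ∎

Fix these sets, and regard the elements of $U$ as variables. The *zeros* of an assignment are the variables it sets to 0. A set *hits* a family if it meets every member. The next lemma is a standard argument of the kind used in switching lemmas for small restrictions [Segerlind et al., 2004].

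**Lemma 5.** *Let $\mathcal A$ be a family of sets of at most $d$ variables each, let $m\ge1$ be an integer, and let $\alpha$ be a uniformly random assignment. The probability that the zeros of $\alpha$ hit $\mathcal A$, but no set of at most $d^2m$ of them does, is at most $d(1-2^{-d})^m$.*

*Proof.* The event is impossible if $\mathcal A$ is empty or contains the empty set. This covers $d=0$. Otherwise take a maximal subfamily of pairwise disjoint sets. If it has at least $m$ members, the zeros hit it with probability at most $(1-2^{-d})^m$.

If it has fewer, its union $Y$ has at most $dm$ elements and meets every member of $\mathcal A$. Reveal $\alpha$ on $Y$, discard the members that contain a revealed zero, and delete $Y$ from the others. The remaining sets have size at most $d-1$. The claim follows by induction, since $dm+(d-1)^2m\le d^2m$. ∎

We can now prove the key lemma.

**Lemma 6.** *Let $B$ be an nOBDD over $U$, in any order, of width at most $2^r$. Suppose that $B$ accepts at least a $2^{-r}$ fraction of all assignments. Then, for all but at most $w/16$ indices $v$, it accepts an assignment that is 1 throughout $S_v$.*

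*Proof.* Cut the order into $r^{27}$ *steps* of $r^{15}$ consecutive variables. Group these into $r^{17}$ *blocks* of $r^{10}$ consecutive steps. Call $v$ *crowded* if some step contains at least six elements of $S_v$. By (S2), the number of crowded indices is at most
$$r^{27}\cdot(r^{15})^6\cdot\frac{2w}{q^6}=\frac{2w}{r^3}.$$

For a state $\sigma$, let $D(\sigma)$ be the set of uncrowded $v$ such that every path from the first layer to $\sigma$ sets some element of $S_v$ to 0. Thus $D(\sigma)=\emptyset$ in the first layer. Put $E(\sigma,\sigma')=D(\sigma')\setminus D(\sigma)$. Then:

> (∗) If $v\in E(\sigma,\sigma')$, every path from $\sigma$ to $\sigma'$ sets some element of $S_v$ to 0.

Indeed, some path to $\sigma$ has no zero in $S_v$, and every extension of it to $\sigma'$ must have one.

For $x\in U$ let $L_x=\{v:x\in S_v\}$. Set
$$c=2500r,\qquad\theta=r^{10}c\cdot\frac{2w}{q^2},\qquad H(\sigma,\sigma')=\{x\in U:|L_x\cap E(\sigma,\sigma')|>\theta\}.$$
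For a uniformly random assignment $\alpha$, consider two kinds of bad event.

1. For states $\sigma,\sigma'$ at the two ends of a step: the zeros of $\alpha$ in that step hit $\{S_v:v\in E(\sigma,\sigma')\}$, but no set of at most $c$ of them does. Each of these sets has at most five elements in the step. By Lemma 5 with $d=5$ and $m=100r$, the probability is at most $5(31/32)^{100r}\le2^{-4r}$.
2. For states $\sigma,\sigma'$ at the two ends of a block: $|H(\sigma,\sigma')|>c$ and $\alpha$ is 0 throughout $H(\sigma,\sigma')$. The probability is at most $2^{-c}\le2^{-4r}$.

There are at most $2r^{27}2^{2r}$ bad events, so their total probability is below $2^{-r}$. Hence some accepted $\alpha$ avoids them all. Fix an accepting path for it.

Consider a block that this path enters at $\sigma$ and leaves at $\sigma'$. Write $E=E(\sigma,\sigma')$ and $H=H(\sigma,\sigma')$. Each index in $E$ enters $D$ during one of the block's steps. By (∗) and the absence of bad events of the first kind, there is a set $Y$ of at most $r^{10}c$ zeros of $\alpha$ such that
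$$E\subseteq\bigcup_{y\in Y}L_y.$$
If $x\notin Y$, then (S2) gives $|L_x\cap E|\le|Y|\cdot2w/q^2\le\theta$. Thus $H\subseteq Y$, and $\alpha$ is 0 throughout $H$. No bad event of the second kind occurs, so $|H|\le c$. Counting the contributions of $H$ and $Y\setminus H$ separately gives
$$|E|\le c\cdot\frac{2w}{q}+r^{10}c\,\theta=\frac{2w(c+c^2)}{q}=O(w/r^{18}).$$

Summing over the $r^{17}$ blocks, the last state $\sigma^*$ of the path has $|D(\sigma^*)|=O(w/r)$. If $v$ is neither crowded nor in $D(\sigma^*)$, then some accepting path has no zero in $S_v$. This leaves $O(w/r)$ exceptions, which is at most $w/16$ for large $r$. ∎

#### Step 2: Slots and Indices

Given $k$, put $r=\lfloor(k/9)^{1/122}\rfloor$, so that $9rw\le k\le n$. List the variables in the order $\pi$ as $x_0,\dots,x_{n-1}$.

We define two *layouts* of the positions $1,\dots,n-1$. In layout $e\in\{0,1\}$, a copy of $U$ occupies the $N$ positions starting at
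$$j(2N+2)+e(N+1)+1,$$
for every $j\ge0$ for which the whole copy fits. Each copy lists $U_1,\dots,U_r$ in turn, and its positions are *labelled* by these elements. The part of a copy labelled by $U_i$ is a *slot of type $i$*. Unlabelled positions are *free*. Any two consecutive positions among $1,\dots,n-1$ are both free in at least one layout.

For a slot $I$ of layout $e$ and an index $v\in\mathbb Z_w$, say that $(I,v)$ *succeeds* if $x_0=e$ and, in that layout:

- (G1) the number of ones in free positions before $I$ is $v$ modulo $w$;
- (G2) every position in $I$ whose label is in $S_v$ holds a 1;
- (G3) every position after $I$ whose label is in $S_v$ holds a 0.

Let $g$ be true exactly when some pair succeeds.

**Lemma 7.** *The function $g$ has properties 1 and 2 of Theorem 3.*

*Proof.* At most one pair succeeds. The value of $x_0$ fixes the layout, and (G1) fixes the index of each slot. Suppose that $(I,v)$ and $(I',v')$ both succeed, with $I$ before $I'$. By (S1), some position of $I'$ has its label in $S_v\cap S_{v'}$. It must hold 0 by (G3) and 1 by (G2), which is impossible.

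In any order, an OBDD of width $w$ checks whether a given pair succeeds, since it needs only a counter modulo $w$. There are at most $2nw$ pairs, which proves property 1.

In the order $\pi$, call $(I,v)$ a *candidate* if $I$ has been read completely and no condition for $(I,v)$ has been violated so far. The argument above used only positions up to the end of $I'$. So there is at most one candidate at any time. An OBDD for $g$ stores $x_0$, the counter, the index of the candidate if there is one, and whether (G2) holds so far in the current slot for the current count. Its width is at most $4w(w+1)$. ∎

### 4.5 Proof of Theorem 3

It remains to prove property 3. Let $A=\mathrm{var}(t)$ satisfy $\mathrm{alt}_\pi(A)\ge k$, and suppose that $\neg g$ has a DNNF of size $s$ respecting $T$.

**Sharing the indices.** At least $k-1$ alternating pairs avoid $x_0$. For some layout $e$, at least half of these consist of two free positions. Among those we can choose at least $(k-1)/4\ge2rw$ disjoint pairs.

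Scan the positions from left to right. For $i=1,\dots,r$, take the next $w$ chosen pairs as the *$i$th window*, and then let $I_i$ be the next slot of type $i$. A complete copy of $U$ occurs within any $3N+2\le w$ consecutive positions. So each round uses or skips at most $2w$ chosen pairs, and all $r$ rounds can be completed.

Set $x_0=e$, and set all other variables outside the windows and the slots $I_i$ to 0. This leaves $2rw+N\le k$ variables. Identify the variables of $I_i$ with $U_i$.

Each window has $w$ variables in $A$ and $w$ outside $A$. Encode a vector $a\in\mathbb Z_w^r$ as follows, with $a_0=0$. Among the variables of window $i$ that lie in $A$, set the first $(a_i-a_{i-1})\bmod w$ to 1 and the rest to 0. Encode $b\in\mathbb Z_w^r$ in the same way outside $A$.

The index of $I_i$ is now $a_i+b_i$. Every other slot is all zero, so it fails (G2) by (S1). Hence, for $y\in\{0,1\}^U$,
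$$g(a,b,y)=\bigvee_{i=1}^r\psi_{i,a_i+b_i}(y),$$
where the term $\psi_{i,v}$ requires ones on $S_v\cap U_i$ and zeros on $S_v\cap U_j$ for all $j>i$.

Choose $a,b,y$ independently and uniformly. By (S1), $\psi_{i,v}$ has at least $2(r-i+1)$ literals. So $\Pr[g=1]\le\sum_{j\ge1}4^{-j}<1/2$.

**Finding a rectangle.** Apply Lemma 2(a) to the restricted circuit and the pruned v-tree. We obtain an nOBDD for the restriction of $\neg g$, of width $W\le(s+1)^{\log k}$, in which the remaining variables of $A$ form an interval. Suppose for a contradiction that $W\le2^{r/5}$.

Fix a state at each end of this interval. The assignments accepted through these two states form a product $R\times R'$, where $R$ concerns the variables in $A$ and $R'$ the others. Both factors have nOBDDs of width at most $W$. For $R$, take the part between the two states. For $R'$, remove that part and identify the two states.

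There are at most $W^2$ such products. Fix one of probability at least $2\eta$, where $\eta=1/(4W^2)$. Each of its factors also has probability at least $2\eta$.

Let $R_a$ be the set of assignments to $U\cap A$ that lie in $R$ when combined with the encoding of $a$. Call $a$ *good* if $R_a$ has density at least $\eta$. By averaging, $a$ is good with probability at least $\eta$. Define $R'_b$ and good $b$ in the same way.

**Each side rules out few terms.** Let $K_i(a)$ be the set of $v$ such that every member of $R_a$ falsifies some literal of $\psi_{i,v}$. Define $K'_i(b)$ likewise. We claim that $|K_i(a)|\le w/16$ when $a$ is good.

Take the nOBDD for $R$, append the variables of $U\setminus A$ without constraining them, and fix the encoding of $a$. Then exchange the edge labels 0 and 1 on every $U_j$ with $j>i$. The result is an nOBDD over $U$ of width at most $2^r$, and it accepts a fraction at least $\eta\ge2^{-r}$ of all assignments. An assignment that is 1 throughout $S_v$ satisfies $\psi_{i,v}$ once the exchange is undone. So the claim follows from Lemma 6. In the same way, $|K'_i(b)|\le w/16$ when $b$ is good.

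**The contradiction.** If $a$ and $b$ are good, then
$$a_i+b_i\in K_i(a)\cup K'_i(b)\qquad\text{for every }i.$$
Otherwise a member of $R_a$ and a member of $R'_b$ would together satisfy $\psi_{i,a_i+b_i}$, and $R\times R'$ would contain a model of $g$.

So either $a_i+b_i\in K_i(a)$ for at least $r/2$ values of $i$, or $a_i+b_i\in K'_i(b)$ for at least $r/2$ values of $i$. For a fixed good $a$, the sums $a_i+b_i$ are independent and uniform. The first alternative then has probability at most $2^r16^{-r/2}=2^{-r}$. The same bound holds for the second alternative when a good $b$ is fixed. Therefore
$$\frac1{16W^4}=\eta^2\le\Pr[a\text{ and }b\text{ are good}]\le2^{1-r}.$$
For large $r$, this contradicts $W\le2^{r/5}$.

We conclude that $(s+1)^{\log k}>2^{r/5}$. Since $r=\Theta(k^{1/122})$, property 3 holds with $\varepsilon=1/123$ and $k_0$ sufficiently large. ∎

## 5 Proof of Theorem 2(a)

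We use the observation of Bollig and Farenholtz [2021] that circuits for $f$ and $\neg f$ together supply the partitions an SDD needs. They form a disjoint union of primes by placing an auxiliary variable to its right. We place a variable of $f$ there instead and remember its value. This is affordable on a v-tree of logarithmic depth, so we rebalance first, in the spirit of [Zhang et al., 2025]. We may assume that $n\ge3$.

**Labelling the display graph.** For each assignment $\alpha$, exactly one of the two circuits has a run, and that run is unique. Label each edge of the corresponding tree by the run's label at its lower end. Label every edge of the other tree by a new symbol $*$. Call this labelling $\rho_\alpha$. Each edge has at most $s+2$ possible labels, and the label of any one edge determines $f(\alpha)$.

The labelling $\rho_\alpha$ is the only one that meets the following local conditions.

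- At an internal node, either all incident edges carry $*$, or none does and the run condition holds. At a root, the condition is taken for the output gate.
- At a variable $x$, exactly one incident edge carries $*$, and the label of the other is true under $\alpha(x)$.

For a set $P$ of vertices, let $\partial P$ be the set of edges with exactly one end in $P$. Edges with both ends in $P$ are *inside* $P$. Locality and uniqueness give the following.

> **Exchange property.** Suppose that $\rho_\alpha$ and $\rho_\beta$ agree on $\partial P$. Let $\gamma$ equal $\beta$ on $X\cap P$ and $\alpha$ elsewhere. Then $\rho_\gamma$ equals $\rho_\beta$ inside $P$ and equals $\rho_\alpha$ on all other edges.

**The new v-tree.** A graph with $m$ vertices and treewidth $\kappa$ has a rooted binary tree decomposition of depth $O(\log m)$ and width at most $3\kappa+2$ [Bodlaender, 1988]. Take one for the display graph, and assign each vertex to the highest bag containing it. An edge leaving the set of vertices assigned at or below a bag has its other end in that bag. Degrees are at most three, so there are $O(\kappa)$ such edges.

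Split this set into the vertices assigned to the bag and those assigned below it. Halve the former repeatedly, and divide the latter between the bag's children. Omitting trivial splits, we obtain a binary hierarchy that runs from the whole vertex set down to singletons. It has depth $O(\log n)$, and each of its sets $P$ has $|\partial P|=O(\kappa)$.

For nonempty $Y\subseteq X$, let $P(Y)$ be the smallest set of the hierarchy containing $Y$. We define a v-tree $V(Y)$ recursively. If $|Y|\le2$, choose it arbitrarily. Otherwise choose a *pivot* $z\in Y$. The children of $P(Y\setminus\{z\})$ split $Y\setminus\{z\}$ into nonempty sets $Y_1,Y_2$. Put
$$V(Y)=\bigl((V(Y_1),V(Y_2)),\,z\bigr).$$

Our SDD will respect $V(X)$. From now on, $Y$ ranges over the $O(n)$ sets arising in its definition. The sets $P(Y_1)$ and $P(Y_2)$ are disjoint proper subsets of $P(Y)$, so the recursion has depth $O(\log n)$. By induction, $(X\cap P(Y))\setminus Y$ consists of pivots chosen on the way to $Y$. It therefore has $O(\log n)$ elements.

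**Cells and boxes.** The *signature* of $\alpha$ at $Y$ records:

- the labels $\rho_\alpha$ on $\partial P(Y)$;
- the values of $\alpha$ on $(X\cap P(Y))\setminus Y$;
- the value of the pivot of $Y$, if there is one.

There are at most $M=(s+2)^{O(\kappa)}n^{O(1)}$ signatures at $Y$. Write $\alpha[a]$ for $\alpha$ overwritten by a partial assignment $a$. Let $\mathrm{cell}_Y(\alpha)$ be the set of $a\in\{0,1\}^Y$ such that $\alpha[a]$ and $\alpha$ have the same signature at $Y$. Cells have three properties.

1. For fixed $\alpha$, the distinct sets $\mathrm{cell}_Y(\alpha[a])$ partition $\{0,1\}^Y$. This holds by definition.
2. If $a\in\mathrm{cell}_Y(\alpha)$, then $\rho_{\alpha[a]}$ and $\rho_\alpha$ differ only inside $P(Y)$. This is the exchange property with $\beta=\alpha[a]$.
3. The cell depends only on the signature. Indeed, let $\alpha$ and $\beta$ have the same signature at $Y$, and let $a\in\mathrm{cell}_Y(\beta)$. The exchange property for $\alpha$, $\beta[a]$ and $P(Y)$ produces $\gamma=\alpha[a]$, and shows that $a\in\mathrm{cell}_Y(\alpha)$.

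If $Y$ has pivot $z$, put $\mathrm{box}_Y(\alpha)=\mathrm{cell}_{Y_1}(\alpha)\times\mathrm{cell}_{Y_2}(\alpha)$. Let $(a_1,a_2)$ lie in this box. By property 2, overwriting $\alpha$ with $a_1$ preserves the signatures at $Y_1$, $Y_2$ and $Y$. By property 3, $a_2$ is still in the cell at $Y_2$. So overwriting with $a_2$ also preserves all three signatures, and hence the box.

It follows that, for fixed $\alpha$, the distinct sets $\mathrm{box}_Y(\alpha[a])$ with $a\in\{0,1\}^{Y\setminus\{z\}}$ partition $\{0,1\}^{Y\setminus\{z\}}$. The three signatures are constant on each part.

**The SDD.** We build SDDs for all cells and boxes from the bottom up. A cell on at most two variables has an SDD of constant size.

For $\mathrm{box}_Y(\alpha)$, take as primes the partition given by property 1 at $Y_1$. The prime $\mathrm{cell}_{Y_1}(\alpha)$ gets the sub $\mathrm{cell}_{Y_2}(\alpha)$, and the other primes get 0.

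For $\mathrm{cell}_Y(\alpha)$, take as primes the partition into boxes described above. A box on which the signature at $Y$ equals that of $\alpha$ gets as its sub the literal of $z$ satisfied by $\alpha$. The other boxes get 0.

Each $Y$ has at most $M$ cells and $M^2$ boxes, so the total size is $O(nM^3)$.

Finally, let $Y=X$, with pivot $z$. The display graph is connected, so $\partial P(Y_1)$ is nonempty. The signature at $Y_1$ therefore determines $f$. For either value of $z$, the function $f$ is thus constant on each box of the corresponding partition. The construction used for cells now gives SDDs for $f\wedge z$ and $f\wedge\neg z$. One disjunction gives an SDD for $f$ of size $(nM)^{O(1)}$. ∎

## 6 The Question for ACs

We follow [Kisa et al., 2014]. A PSDD node for a leaf of the v-tree is a distribution on that variable. A node for an internal vertex $t$ is a mixture $\sum_i\theta_ip_is_i$, where the $p_i$ and $s_i$ are nodes for $t_\ell$ and $t_r$, and the $p_i$ have disjoint supports. The v-tree is over the variables of the distribution.

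A *deterministic structured monotone AC* is defined like a structured d-DNNF, with $+$, $\times$ and non-negative constants, and with supports in place of sets of models. One might hope, by analogy with Theorem 2(a), that such a circuit yields a small PSDD whenever its support is easy to negate on the same v-tree. This is false.

**Theorem 4.** *For every $n\ge2$ there is a strictly positive distribution on $n$ variables that admits a deterministic structured monotone AC of size $O(n)$ for every v-tree, while every PSDD for it has size at least $2^{n-1}$.*

*Proof.* Give each variable $x$ its own prime number $\lambda_x$. Let $\mu(\alpha)$ be the product of the numbers of the variables that $\alpha$ sets to 1. Put $F(\alpha)=\mu(\alpha)$ if $\alpha$ has even weight, and $F(\alpha)=1$ otherwise. Our distribution is proportional to $F$.

At each node of a v-tree, compute the indicators of even and odd weight, both with and without the factor $\mu$. At an internal node, each of these four functions is a sum of two products with disjoint supports. One more such sum and a scaling give the distribution, so the size is $O(n)$.

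Now take a PSDD, and let $z$ be the rightmost leaf of its v-tree. Fix an assignment $a$ to the other variables. In each mixture on the way from the root to $z$, only one summand survives. Thus $F(a,\cdot)$ is proportional to a node for the leaf $z$. But $F(a,1)/F(a,0)$ equals $1/\mu(a)$ if $a$ has even weight, and $\lambda_z\mu(a)$ otherwise. By unique factorisation these $2^{n-1}$ ratios are distinct, so each needs its own node. ∎

## 7 Conclusion and Open Problems

Up to a polynomial in size and number of variables, the SDD size of $f$ is the cost of compiling $f$ and $\neg f$ into d-DNNFs on a common v-tree. We have shown that this cost can be $2^{n^{\Omega(1)}}$ when each function alone has a structured d-DNNF of polynomial size. The treewidth of the display graph determines which pairs of v-trees keep the cost quasi-polynomial.

Our exponents are small and unoptimised, and the sets in Lemma 4 are chosen at random. It would be interesting to find a natural function satisfying Theorem 1, and to know whether its bound can reach $2^{\Omega(n)}$. The pairs of v-trees that guarantee an SDD of *polynomial* size also remain to be classified. By Theorem 2, bounded treewidth is sufficient for this, and polylogarithmic treewidth is necessary.
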